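# Non-Convex Sparse Least Squares Is as Hard as Any Weakly Convex Problem on a Polytope: A Reduction That Preserves $\mu\Delta/\epsilon^2$ up to a Polynomial in the Input Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares with a SCAD, MCP, log-sum or transformed $\ell_1$ penalty is the standard example of a non-convex problem that is close to a convex one. Proximal methods such as Katalyst find an $\epsilon$-stationary point of it by solving $O(N)$ convex subproblems, where $N=1+\mu\Delta/\epsilon^2$, $\mu$ is the weak convexity parameter and $\Delta$ is the initial gap. The same count suffices for an arbitrary weakly convex function, so one might hope that the quadratic loss and the separable penalty allow a better exponent. We prove that they do not. Consider any Lipschitz weakly convex function on a polytope whose values are computable in polynomial time. We reduce it, in deterministic polynomial time, to penalized least squares with any one of the four penalties, and $N$ grows only by a factor polynomial in the input length. The same holds with box-constrained quadratic programming as the target. Hence, up to polynomial factors in the input length, the three problems have the same optimal running-time exponent in $N$. No complexity assumption is used, and the value of the exponent is not determined. The main tool is a lifting theorem that represents an efficiently computable smooth function, to exponential accuracy on a bounded set, as the partial minimum of a polynomially smooth piecewise quadratic.

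## 1. Introduction

This paper compares two problems. The first is the general weakly convex problem

$$
\min_{x\in X}\ \phi(x),\qquad \phi+\tfrac{\mu}{2}\|\cdot\|^2\ \text{ convex on } X. \tag{1}
$$

It contains composite finite sums $\frac1n\sum_i f_i+\psi$ with $\mu$-weakly convex $f_i$ and convex $\psi$, and it contains every $\mu$-smooth function. The second is regression with a folded concave penalty $\rho$:

$$
\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n(a_i^\top x-b_i)^2+\sum_{j=1}^d\rho(|x_j|). \tag{2}
$$

Chen, Xu, Hu and Yang (2019) asked how much easier a problem becomes when it is close to convex. Their algorithm, Katalyst, solves $O(N)$ strongly convex subproblems, where

$$N=1+\mu\Delta/\epsilon^2 .$$

Their motivating example of an easy non-convex problem is (2). Each subproblem can be solved in polynomial time for every condition number. Thus $N$ is the only part of the cost that need not be polynomial in the input length.

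It is natural to ask whether the structure of (2) reduces this factor. Oracle lower bounds cannot answer the question, because an algorithm that reads the $n$ rows knows the whole objective. The known reductions do not answer it either. Fearnley et al. (2024) proved that finding a KKT point of a box-constrained quadratic program is CLS-complete. Their reduction shrinks the tolerance by a factor exponential in the depth of the simulated circuit. It therefore leaves open whether quadratic structure permits a bound such as $N^{1/2}$ when general smooth functions require $N$.

We give a reduction without this loss. An instance of (1) of length $S$, with $X$ a polytope and $\phi$ Lipschitz and efficiently computable, becomes an instance of (2) with

$$N'\le \mathrm{poly}(S)\cdot N .$$

An affine map turns every solution of the new instance into a solution of the old one. Table 1 compares this with earlier results.

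**Table 1.** Reductions to explicitly given non-convex problems.

| Work | Target problem | Solution sought | Effect on $N$ |
|---|---|---|---|
| Chen et al. (2017) | concave-penalized regression | near-global minimum | not applicable |
| Babichenko & Rubinstein (2021) | degree-5 polynomial on a box | approximate KKT point | not preserved |
| Fearnley et al. (2024) | quadratic on a box | KKT point | loss exponential in circuit depth |
| Deligkas et al. (2026) | quadratic on a box, unary data | exact KKT point | not applicable |
| This work | problem (2), or quadratic on a box | near-stationary point | factor $\mathrm{poly}(S)$ |

As an example, suppose that SCAD regression could be solved in time $\mathrm{poly}(S)N^{0.99}$. Then every efficiently computable $L$-smooth function on a box could be solved in time $\mathrm{poly}(S)(1+L\Delta/\epsilon^2)^{0.99}$. This includes the training loss of any network with efficiently computable smooth activations and bounded weights. Improving the exponent for the easy example is therefore the same task as improving the exponent of gradient descent for all such functions.

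## 2. Related Work

**Oracle complexity.** Katalyst and RapGrad (Lan & Yang, 2019) use $\widetilde O((n\mu+\sqrt{nL\mu})\Delta/\epsilon^2)$ component gradients. Zhou and Gu (2019) matched this for linear-span methods when $L/\mu\ge n$. Condat and Richtárik (2025) analyzed PAGE under weak convexity, and Peng et al. (2026) closed the gap for individually smooth components. The $\epsilon^{-2}$ query bound of Carmon et al. (2020) has recently been obtained in fixed dimension (arXiv:2612.39689). These lower bounds concern algorithms that cannot inspect the objective.

**Computational complexity.** Fearnley et al. (2022) proved that smooth optimization on a box is CLS-complete. Babichenko and Rubinstein (2021) reached explicit polynomials of degree five. Fearnley et al. (2024) reached quadratics, and theirs is the closest earlier result. It was later extended to unary coefficients (Deligkas et al., 2026) and to two negative eigenvalues (arXiv:2612.28880). As far as we know, none of these reductions preserves $N$.

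Over unbounded domains, finding a stationary point is PLS-complete (Hollender & Zampetakis, 2023), which is why we assume that $X$ is bounded. For (2), global optimization is strongly NP-hard (Chen et al., 2017), while restricted strong convexity gives fast algorithms with statistical guarantees (Wang et al., 2014). Our result concerns the worst case.

**Ideas we borrow.** Evaluating a circuit at nearby grid points to build local linear models follows Fearnley et al. (2024). Shifted copies, which guard against failed bit extraction, go back to Daskalakis et al. (2009). We also use:

- the interpretation of backpropagation through Lagrange multipliers (LeCun, 1988);
- the principle of exact augmented Lagrangians (Di Pillo & Grippo, 1979);
- the implicit Lagrangian of Mangasarian and Solodov (1993);
- Gray codes for real numbers (Tsuiki, 2002);
- the sawtooth expansion of the square used by Yarotsky (2017).

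The new step is to separate computing from differentiating. One quadratic gadget evaluates a network that never amplifies errors. A second carries the gradient and exerts almost no force on the first. No geometrically decreasing gate weights are then needed.

## 3. A Rate-Preserving Reduction

We write $t_+=\max(t,0)$ and use the Euclidean norm unless stated otherwise. A constraint is represented by setting $\phi=+\infty$ outside it. For a $\mu$-weakly convex $\phi$, let $\gamma=1/(2\mu)$ and

$$\phi_\gamma(x)=\min_z\ \phi(z)+\mu\|z-x\|^2,$$

with minimizer $\hat x$. It is standard (Davis & Drusvyatskiy, 2019) that $x\mapsto\hat x$ is 2-Lipschitz and that

$$
\nabla\phi_\gamma(x)=2\mu(x-\hat x)\in\partial\phi(\hat x). \tag{3}
$$

An *instance* consists of $\phi$, a starting point $x_0$, and positive rationals $\mu,\Delta,\epsilon$ with $\phi(x_0)-\inf\phi\le\Delta$. Its length in bits is $S$. A *solution* is a point $x$ with $\|\nabla\phi_\gamma(x)\|\le\epsilon$. This is the Moreau envelope criterion used by Chen et al. (2019).

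We consider three problems.

- **WC** is problem (1) under Assumption 1.
- **LS** is problem (2) with rational data, a fixed penalty satisfying Assumption 2, and $\mu=\nu$.
- **QP** is the minimization of a rational quadratic on a rational box, where $\mu$ bounds the norm of the Hessian.

**Assumption 1.** $X\subset\mathbb R^k$ is a full-dimensional bounded polytope given by rational inequalities. The function $\phi$ is $\mu$-weakly convex and $G$-Lipschitz on $X$, with $G$ given in binary. The input contains a deterministic program that returns $\phi(x)$ within $2^{-p}$ for rational $x\in X$, in time $(S+\mathrm{length}(x)+p)^c$. Here $c$ is a fixed, sufficiently large constant.

**Assumption 2.** The penalty $\rho:[0,\infty)\to[0,\infty)$ is concave, non-decreasing, $C^1$, and computable to $p$ bits in polynomial time. There are rationals $\lambda,\nu,C>0$ and $t_0\ge0$ such that $\rho'$ is $\nu$-Lipschitz, $\rho'=\lambda$ on $[0,t_0]$, and

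$$|\rho'(t_0+s)-\lambda+\nu s|\le Cs^2\qquad(s\ge0).$$

All four standard penalties with rational parameters satisfy Assumption 2.

| Penalty | $\rho'(t)$ | $t_0$ | $\nu$ |
|---|---|---|---|
| MCP | $(\lambda-t/a)_+$ | $0$ | $1/a$ |
| SCAD | $\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ | $\lambda$ | $1/(a-1)$ |
| log-sum | $\lambda a/(a+t)$ | $0$ | $\lambda/a$ |
| transformed $\ell_1$ | $\lambda a^2/(a+t)^2$ | $0$ | $2\lambda/a$ |

Below, *polynomial* means bounded by a fixed polynomial in $S$ and the precision $p$. A *hinge quadratic of weight $M$* is a function

$$F(y)=\sum_l c_l(a_l^\top y+b_l)_+^2$$

with rational data, in which the dimension, the number of terms and $2\sum_l|c_l|\|a_l\|^2$ are all at most $M$. Its gradient is $M$-Lipschitz. The offsets $b_l$ may be exponentially large.

Since $t^2=t_+^2+(-t)_+^2$ and $4st=(s+t)^2-(s-t)^2$, every quadratic with polynomially bounded Hessian is a hinge quadratic of polynomial weight. We write $F_\infty(y)=\lim_{t\to\infty}F(ty)/t^2$.

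### 3.1. Algorithm

**Algorithm 1** (reduction from WC to LS or QP)

1. Replace $\phi$ by its Moreau envelope, modified far away so that it has the form $f=\|x\|^2+g$ with $g$ compactly supported.
2. Build a hinge quadratic $\mathcal L(x,w)$ and a Lipschitz map $w(x)$ with $\nabla\mathcal L(x,w(x))\approx(\nabla g(x),0)$.
3. Compute $w(x)$ by a network of max gates, and add a penalty that enforces the gates.
4. Encode the resulting hinge quadratic as an instance of LS or QP.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. In deterministic polynomial time, Algorithm 1 turns an instance of WC into an instance of LS and an affine map with the following properties.*

1. *The map sends every solution of the LS instance to a solution of the WC instance.*
2. *The parameter of the LS instance satisfies $N'\le\mathrm{poly}(S)\,N$.*
3. *The Hessian of the squared loss lies between $\frac\nu2I$ and $\frac{3\nu}2I$.*

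*Statements 1 and 2 also hold with QP in place of LS.*

For each of the three problems, let $\alpha$ be the infimum of all $a\ge0$ such that the problem can be solved in time $\mathrm{poly}(S)N^a$.

**Corollary 1.** *Under Assumptions 1 and 2, $\alpha_{\rm WC}=\alpha_{\rm LS}=\alpha_{\rm QP}\le1$. This holds separately for deterministic, randomized and quantum algorithms.*

Steps 2 and 3 yield the following representation theorem.

**Theorem 2.** *Let $g:\mathbb R^k\to\mathbb R$ vanish outside a ball of given radius $R$ about the origin. Suppose that $\nabla g$ has a polynomial Lipschitz constant, and that $g$ and $\nabla g$ can be computed to any precision in polynomial time. Put $f=\|x\|^2+g$ and $\eta=2^{-p}$.*

*In polynomial time one can construct a hinge quadratic $F(x,z)$ of polynomial weight $M$, and an $M$-Lipschitz map $\zeta$ that can be evaluated exactly at rational points, such that for all $x$ and $z$:*

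$$
\begin{aligned}
&\text{(a)}\quad \|\nabla F(x,\zeta(x))-(\nabla f(x),0)\|\le\eta,\\
&\text{(b)}\quad \|\nabla_zF(x,z)\|\ge\|z-\zeta(x)\|-\eta,\\
&\text{(c)}\quad F(x,z)-F(x,\zeta(x))\ge\|z-\zeta(x)\|^2-\eta^2 .
\end{aligned}
$$

**Remark.** The weight in Theorem 2 is polynomial in $\log(R/\eta)$. This is what preserves $N$.

Theorem 1 allows a non-smooth source problem, yet it produces a well-conditioned design. The condition number of the target can also be made as large as desired. To do so, add one variable that starts at zero and has its own large quadratic term. This changes neither $N'$ nor the decoding.

### 3.2. Analysis

Call a map *tame* if it has a polynomial Lipschitz constant and can be evaluated exactly at rational points in polynomial time. For a box $\mathcal B$, let $\bar x$ be the projection of $x$ onto $\mathcal B$. The four lemmas below are proved in Appendices A–D.

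**Lemma 1.** *For $g$ as in Theorem 2, one can construct in polynomial time a box $\mathcal B$, a hinge quadratic $\mathcal L(x,w)$ of polynomial weight, and a tame map $w$ on $\mathcal B$ such that*

$$\|\nabla\mathcal L(x,w(\bar x))-(\nabla g(x),0)\|\le2^{-p}\qquad\text{for all }x\in\mathbb R^k.$$

A *max-network* has polynomially many gates $z_i=\max(\alpha_i,\alpha_i')$. Each of $\alpha_i,\alpha_i'$ is an affine function of $x,z_1,\dots,z_{i-1}$. Its coefficients on $x$ are polynomially bounded, and **its coefficients on $z$ have $\ell_1$ norm at most one**. We write $\zeta(x)$ for the vector of gate values. This map is tame.

**Lemma 2.** *For a tame function $u:\mathcal B\to\mathbb R$, one can construct in polynomial time a max-network whose last gate is within $2^{-p}$ of $u(\bar x)$ for all $x\in\mathbb R^k$.*

**Lemma 3.** *For a max-network with $m$ gates, one can construct a hinge quadratic $\Pi$ of polynomial weight such that $\Pi(x,\zeta(x))=0$ and*

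$$\Pi(x,z)\ge\frac{\|z-\zeta(x)\|^2}{2m^2},\qquad \|\nabla_z\Pi(x,z)\|\ge\frac{\|z-\zeta(x)\|}{m^2}.$$

**Lemma 4.** *Let $F$ be a hinge quadratic of weight $M\ge1$ with $F_\infty(y)\ge\|y\|^2/M$. Let $F(y_0)-\inf F\le\Delta_1$ and $\epsilon_1>0$. In time polynomial in the length of these data, one can construct an instance of LS satisfying statement 3 of Theorem 1, or an instance of QP, with*

$$N'\le\mathrm{poly}(M)(1+\Delta_1/\epsilon_1^2).$$

*One also obtains an affine map that sends every solution to a point $y$ with $\|\nabla F(y)\|\le\epsilon_1$.*

**Proof of Theorem 2.** Apply Lemma 1 with accuracy $\eta/2$, and let $M_1$ be the weight of $\mathcal L$. Apply Lemma 2 to each coordinate of $w$. Together these networks form one max-network with $m$ gates. Let $Ez$ denote the vector of output gates, and choose the accuracy so that

$$\|E\zeta(x)-w(\bar x)\|\le\eta/(2M_1).$$

Define

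$$F(x,z)=\|x\|^2+\mathcal L(x,Ez)+2m^2(M_1+2)\,\Pi(x,z).$$

The function $\Pi$ is non-negative, $C^1$, and zero on the graph of $\zeta$. Its gradient therefore vanishes there, which gives (a).

Let $e=\|z-\zeta(x)\|$. At $z=\zeta(x)$, the $z$-gradient of $\mathcal L(x,Ez)$ has norm at most $\eta$. Lemma 3 and the $M_1$-smoothness of $\mathcal L$ give

$$\|\nabla_zF\|\ge2(M_1+2)e-M_1e-\eta$$

and

$$F(x,z)-F(x,\zeta(x))\ge(M_1+2)e^2-\tfrac{M_1}2e^2-\eta e.$$

These imply (b) and (c). $\square$

**Proof of Theorem 1.** Dividing $\phi,\Delta,\epsilon$ by $\mu$ leaves $N$ unchanged, so assume $\mu=1$.

**Smoothing.** We use the following form of the ellipsoid method (Grötschel et al., 1988, Section 4.3). A Lipschitz convex function on a full-dimensional rational polytope, with values computable to any precision in polynomial time, can be minimized within $2^{-p}$ in polynomial time. By strong convexity of the proximal problem, $\phi_\gamma(x)$ and $\hat x$ can thus be computed to any precision in polynomial time.

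Choose $R\ge\max(1,\epsilon)$ such that $X$ lies in the ball of radius $R$. Write

$$\phi_\gamma(x)=\phi_\gamma(0)+\|x\|^2+g_*(x).$$

By (3), $\nabla g_*(x)=-2\hat x$. Hence $\|\nabla g_*\|\le2R$, $|g_*(x)|\le2R\|x\|$, and $\nabla g_*$ is 4-Lipschitz. Let

$$
\sigma(t)=2t_+^2-4(t-\tfrac12)_+^2+2(t-1)_+^2. \tag{4}
$$

This $C^1$ function equals 0 for $t\le0$, equals 1 for $t\ge1$, and has $0\le\sigma'\le2$. Put

$$g(x)=\bigl[1-\sigma\bigl(\|x\|^2/(10R)^2-1\bigr)\bigr]g_*(x),\qquad f=\|x\|^2+g .$$

By the product rule, $g$ is $O(1)$-smooth and $\|\nabla g\|\le18R$. It vanishes outside the ball of radius $15R$.

For $\|x\|\ge10R$, the radial derivative of $f$ is at least $2R>\epsilon$. For $\|x\|\le10R$, we have $f=\phi_\gamma-\phi_\gamma(0)$. Consequently every $x$ with $\|\nabla f(x)\|\le\epsilon$ solves the WC instance, and $f(x_0)-\min f\le\Delta$.

**Stationarity.** Take $F,\zeta,M$ from Theorem 2 and set $\epsilon_1=\epsilon/(2M+2)$. Choose $p$ so that

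$$\eta\le\epsilon_1,\qquad \eta':=(M+1)\eta\le2R,\qquad 20R\eta'+\eta^2\le\epsilon^2 .$$

Since $M$ is polynomial in $S+p$, some $p$ polynomial in $S$ satisfies these conditions.

Suppose $\|\nabla F(x,z)\|\le\epsilon_1$. By (b), $\|z-\zeta(x)\|\le\epsilon_1+\eta$. By (a) and smoothness,

$$\|\nabla f(x)\|\le(M+1)(\epsilon_1+\eta)\le\epsilon .$$

**Initial gap and growth.** Integrate (a) along the Lipschitz path $t\mapsto(tx,\zeta(tx))$. For a constant $c_0$, this gives

$$|F(x,\zeta(x))-f(x)-c_0|\le\eta'\|x\| .$$

The function $f-\eta'\|x\|$ is radially non-decreasing outside the ball of radius $10R$. Its infimum is therefore at least $\min f-10R\eta'$. With $y_0=(x_0,\zeta(x_0))$, property (c) now gives

$$F(y_0)-\inf F\le\Delta+20R\eta'+\eta^2\le\Delta+\epsilon^2=:\Delta_1 .$$

Moreover,

$$\|z\|^2\le3\|z-\zeta(x)\|^2+3M^2\|x\|^2+3\|\zeta(0)\|^2 .$$

Together with (c), this yields $F_\infty(y)\ge\|y\|^2/(3M^2+3)$.

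Apply Lemma 4 with weight bound $3M^2+3$, and compose its affine map with the projection $(x,z)\mapsto x$. Since $\Delta_1/\epsilon_1^2=(2M+2)^2N$, the theorem follows. $\square$

**Proof of Corollary 1.** Theorem 1 gives $\alpha_{\rm WC}\le\alpha_{\rm LS}$ and $\alpha_{\rm WC}\le\alpha_{\rm QP}$. QP is a special case of WC, after removing any fixed coordinates.

To reduce LS to WC, set $\epsilon_2=\epsilon/(9d)$ and $C_0=\|b\|^2/(2n)$. Restrict $\phi$ to a box $[-R,R]^d$ that contains $x_0$ and has $R\ge C_0/\epsilon_2$. Let $x$ solve the restricted problem with tolerance $\epsilon_2$, and let $\hat x$ be its proximal point in that problem. By (3),

$$\|v+\xi\|\le\epsilon_2$$

for some subgradient $v$ of the unrestricted $\phi$ at $\hat x$ and some normal vector $\xi$ of the box.

The squared loss contributes at least $-C_0$ to $\langle v,\hat x\rangle$, and the penalty contributes a non-negative amount. Hence

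$$R\|\xi\|_1=\langle\xi,\hat x\rangle\le\epsilon_2\sqrt d\,R+C_0,$$

so $\|v\|\le(2+\sqrt d)\epsilon_2$. Strong convexity of the unrestricted proximal problem gives $\|\nabla\phi_\gamma(\hat x)\|\le2\|v\|$. Since $\nabla\phi_\gamma$ is $6\mu$-Lipschitz and $\|x-\hat x\|\le\epsilon_2/(2\mu)$,

$$\|\nabla\phi_\gamma(x)\|\le(7+2\sqrt d)\epsilon_2\le\epsilon .$$

Thus $\alpha_{\rm LS}\le\alpha_{\rm WC}$. All these reductions are deterministic, so they apply in each model of computation.

Finally, inexact gradient descent on $\phi_\gamma$ takes $O(N)$ steps. Each step takes polynomial time, so $\alpha_{\rm WC}\le1$. $\square$

## 4. Conclusion

We have shown that folded concave least squares and box-constrained quadratic programming are complete for efficiently computable, Lipschitz, weakly convex optimization on polytopes. The reduction preserves $N=1+\mu\Delta/\epsilon^2$ up to a polynomial in the input length. Any improvement of the exponent for one of these problems improves it for all three.

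The theorem does not determine the common exponent. Its polynomial overhead has large degree, so it does not exclude better dependence on $n$, $d$ or the condition number. The design and the starting point are chosen by the reduction, so the theorem also leaves room for faster methods under statistical assumptions.

## A. Proof of Lemma 1

Call a vector field $V$ on a set $\mathcal D$ *liftable* if the following holds. For each $p$, one can construct in polynomial time a hinge quadratic $\mathcal L$ of polynomial weight and a tame map $w$ with

$$\|\nabla\mathcal L(y,w(y))-(V(y),0)\|\le2^{-p}\qquad(y\in\mathcal D).$$

A function is liftable if its gradient is. The definition gives three rules.

- **Sums.** Liftability is preserved by sums of polynomially many uniformly liftable terms with polynomially bounded coefficients. It is also preserved by affine substitutions with polynomially bounded linear part.
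- **Scaling.** If $G$ is liftable and $|\log r|$ is polynomial, then $r^2G(\cdot/r)$ is liftable. Use $r^2\mathcal L(y/r,w/r)$ and the map $rw(y/r)$. The weight and Lipschitz constant do not change. The error is multiplied by $r$, which additional precision absorbs.
- **Elimination.** Suppose $(V_1,V_2)$ is liftable in the variables $(y,v)$. Let $v(y)$ be tame, with graph in the domain and $V_2(y,v(y))=0$. Then $V_1(y,v(y))$ is liftable. Append $v$ to the auxiliary variables.

We nest these rules only a bounded number of times, so all bounds remain polynomial. Throughout, $H$ is a polynomially bounded integer.

**Step 1: folding.** Define the hinge quadratic

$$B(\pi,t)=\tfrac14\bigl[(t+\pi)|t+\pi|-(t-\pi)|t-\pi|\bigr].$$

It satisfies

$$
\nabla B(\pi,t)=(|t|,\ \pi\,\mathrm{sgn}\,t)\qquad\text{when }|\pi|\le|t| . \tag{5}
$$

Let $T(t)=\mathrm{dist}(t,2\mathbb Z)$. For $|t|\le2^H$, put

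$$
t_H=t,\qquad t_{i-1}=|t_i|-2^{i-1}\quad(i=H,\dots,1). \tag{6}
$$

Then $T(t)=1-|t_0|$, and $|t_i|\ge\mathrm{dist}(t,\mathbb Z)$ for every $i$. (In Appendices A and B, $t_0$ denotes this last fold.)

We claim that the field $(T(t),\pi T'(t))$ is liftable on

$$\{(\pi,t):\ |\pi|\le\mathrm{dist}(t,\mathbb Z),\ |t|\le2^H\},$$

where $\pi T'(t)$ is read as zero at integers. Take

$$\mathcal L=\pi-B(\pi,t_0)+\sum_{i=1}^H\bigl[B(\pi_i,t_i)-\pi_i(2^{i-1}+t_{i-1})\bigr].$$

Set the $t_i$ by (6), and set $\pi_1=-\pi\,\mathrm{sgn}\,t_0$ and $\pi_{i+1}=\pi_i\,\mathrm{sgn}\,t_i$. By (5), the derivatives in all auxiliary variables vanish, and the remaining two derivatives form the claimed field.

Each $\pi_i$ equals $\pm\pi$, with a sign that is constant between consecutive integers. If an integer lies between $t$ and $t'$, then $|\pi|+|\pi'|\le|t-t'|$ on the domain. Hence the $\pi_i$ are Lipschitz, which proves the claim.

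This gives a fourth rule.

- **Folding.** Let $G(y,s)$ be liftable for $s\in[0,1]$. Suppose $\partial_sG$ is tame and vanishes at $s=0$ and $s=1$. Then $G(y,T(t))$ is liftable for $|t|\le2^H$.

To see this, let $K$ be a Lipschitz constant of $\partial_sG$. Apply elimination to the field of $G(y,s)+K\pi(T(t)-s)$, with $s=T(t)$ and $\pi=\partial_sG(y,T(t))/K$. These values lie in the required domain, because $|\pi|\le\min(s,1-s)=\mathrm{dist}(t,\mathbb Z)$.

**Step 2: cubics.** Let

$$q(s)=s^2-2(s-\tfrac12)_+^2,\qquad \theta=q\circ T.$$

Since $q'(0)=q'(1)=0$, folding shows that $\theta$ is liftable. Direct calculation gives

$$
\theta'(u-\tfrac12)=2T(u)-1,\qquad \theta(v)=v^2,\qquad \theta(\tfrac12+v)=\tfrac14+v-v|v| \tag{7}
$$

for all $u$ and all $|v|\le\frac12$.

Successive dyadic interpolation gives $s(1-s)=\sum_{i\ge1}4^{-i}T(2^is)$ on $[0,1]$. By (7),

$$s^2=s-\tfrac16-\tfrac12\sum_{i\ge1}\frac{d}{ds}\Bigl[8^{-i}\theta(2^is-\tfrac12)\Bigr].$$

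Truncate the series after $p+2$ terms and use scaling and sums. This shows that $s^3$ is liftable on $[0,1]$. By affine substitution and polarization, a product of three variables is liftable on a bounded box.

**Step 3: networks.** Consider

$$B(u,v)+u'(\pi v-u)\qquad(|\pi|\le1,\ |v|\le\tfrac12).$$

Eliminate $u=\pi v$ and $u'=|v|$. By (5), the derivatives in $u,u'$ vanish, and the remaining field is $(v|v|,2\pi|v|)$. Thus $\pi v|v|$ is liftable. By (7), so is $\pi q(s)$ for $s\in[0,1]$. Folding then shows that $\pi\theta(t)$ is liftable for $|\pi|\le1$ and $|t|\le2^H$.

A *$\theta$-network* has polynomially many gates $z_i=\theta(\alpha_i(y,z))$ in a bounded number of layers. Each $\alpha_i$ is affine in the input and the earlier layers. The output $\alpha_{\rm out}$ is affine in the input and all gates. All linear coefficients are polynomially bounded.

Every $\theta$-network is liftable on $\|y\|_\infty\le2^H$. Indeed, apply elimination to

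$$\alpha_{\rm out}(y,z)+\sum_i\pi_i\bigl(\theta(\alpha_i(y,z))-z_i\bigr),$$

setting $z$ to the gate values and $\pi$ to the backpropagation multipliers. The depth is bounded, and $\theta,\theta'$ are bounded and Lipschitz. Therefore $z$ and $\pi$ are tame, and $\pi$ is polynomially bounded.

By (7) and rescaling, $\theta$-networks compute $t^2$ and $t|t|$ exactly on any polynomially bounded range. They consequently compute products, and the function $\sigma$ of (4), on such ranges.

**Step 4: a partition of unity.** Let $A$ be the least power of two exceeding $k$. For $a\in\{0,\dots,A-1\}$, *grid $a$* has the walls $y_i\in a/A+\mathbb Z$.

For each coordinate, at most one grid has a wall at distance less than $1/(2A)$. Hence

$$
\text{every }y\text{ is at distance at least }1/(2A)\text{ from all walls of some grid.} \tag{8}
$$

Define

$$U_a(y)=\sigma\Bigl(1-\sum_{i=1}^k\sigma\bigl(2-2A^2\theta(2y_i-2a/A)\bigr)\Bigr),$$

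$$W_a=\sigma\Bigl(\sum_{a'\le a}U_{a'}\Bigr)-\sigma\Bigl(\sum_{a'<a}U_{a'}\Bigr).$$

The function $U_a$ vanishes within $1/(4A)$ of a wall of grid $a$. It equals one at distance at least $1/(2A)$ from all these walls. By (8), the $W_a$ are non-negative and sum to one. Each $W_a$ also vanishes within $1/(4A)$ of its own walls.

Finally, put

$$\tau(t)=\tfrac12+A\bigl[\theta(t-\tfrac12+\tfrac1{4A})-\theta(t-\tfrac12-\tfrac1{4A})\bigr].$$

By (7), $\tau(t)$ is the average of $T$ over $[t-\frac1{4A},t+\frac1{4A}]$. Thus $\tau(y_i-a/A)=T(y_i-a/A)$ wherever $W_a(y)\ne0$.

**Step 5: decomposing $g$ by scale.** Take powers of two $r_j=2^jr_0$ for $0\le j\le J$, with $r_0<1$ and $r_J\ge R$.

For $j<J$, let $\ell_{j,a}(x)$ be an approximate tangent plane of $g$, taken at the lower corner of the cell of the scaled grid $r_j\cdot(\text{grid }a)$ that contains $x$. Compute its value and slope as dyadic rationals with error at most $r_0^2$. Use exact zeros when the corner lies outside the ball of radius $R$. Put $\ell_{J,a}=0$. On the relevant cells, smoothness gives

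$$
|\ell_{j,a}-g|\le Kr_j^2,\qquad \|\nabla\ell_{j,a}-\nabla g\|\le Kr_j \tag{9}
$$

for a polynomial $K$. For $j=J$, this uses the compact support of $g$.

Let $g_j(x)=\sum_aW_a(x/r_j)\ell_{j,a}(x)$. These functions are $C^1$, and $g_J=0$. Since $\sum_a\nabla W_a=0$,

$$\nabla g_0-\nabla g=\sum_aW_a\,(\nabla\ell_{0,a}-\nabla g)+r_0^{-1}\sum_a(\ell_{0,a}-g)\nabla W_a .$$

By (9), its norm is at most a polynomial times $r_0$. Choose $r_0$ to make it at most $2^{-p-1}$. The number of levels $J$ is then polynomial.

It remains to lift $g_0=\sum_{j<J}(g_j-g_{j+1})$. With $y=x/r_j$,

$$
\frac{g_j(x)-g_{j+1}(x)}{r_j^2}=\sum_{a,a'}W_a(y)W_{a'}(y/2)\Bigl[c_0^{aa'}+\sum_{i=1}^kc_i^{aa'}\tau(y_i-a/A)\Bigr]. \tag{10}
$$

Here the bracket represents $(\ell_{j,a}-\ell_{j+1,a'})/r_j^2$. This is possible because $T(y_i-a/A)$ is affine, with slope $\pm1$, on each cell of grid $a$.

The coefficients $c_i^{aa'}$ depend only on the two cells containing $x$. They are dyadic, computable in polynomial time, and polynomially bounded by (9). Write each one as

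$$c=-2^{h}+\sum_{l=-h'}^{h}2^l\beta_l,\qquad\beta_l\in\{0,1\},$$

where $2^h$ and $h'$ are polynomial.

Replace every bit $\beta_l$ in (10) by $\sigma(b_l)$, where $b_l\in[0,1]$ is a new variable. The result $P(y,b)$ is a $\theta$-network, so it is liftable. Let $d_{aa'}(y)$ be the distance from $y$ to the walls of the two grids associated with the bit. Set

$$b_l(y)=\beta_l(y)\min\{1,4A\,d_{aa'}(y)\}.$$

This map is tame, because the bit changes only on those walls.

Where $W_a(y)W_{a'}(y/2)\ne0$, we have $b_l=\beta_l$ and hence $\sigma'(b_l)=0$. Elsewhere, the term containing $b_l$ is multiplied by zero. It follows that

$$\nabla_bP(y,b(y))=0,$$

and that $P(y,b(y))$ equals (10). By the chain rule, the gradient of (10) is $\nabla_yP(y,b(y))$.

Elimination, scaling and summation now show that $g_0$ is liftable on $\mathcal B=[-R',R']^k$, where $R'=R+2$. The same formulas show that $\nabla g_0$ is tame. Let $K'$ be a Lipschitz constant for it.

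**Step 6: extension to all of $\mathbb R^k$.** The function $g_0$ vanishes near the boundary of $\mathcal B$ and outside $\mathcal B$. Consider

$$g_0(y)+K'\sum_i\Bigl[\tfrac12B(\pi_i,x_i+R')-\tfrac12B(\pi_i,x_i-R')-\pi_iy_i\Bigr]$$

with $y=\bar x$ and $\pi=\nabla g_0(\bar x)/K'$. Then $|\pi_i|\le|x_i\pm R'|$, and

$$\bar x_i=\tfrac12(|x_i+R'|-|x_i-R'|).$$

By (5), the derivatives in $y$ and $\pi$ vanish, and the derivative in $x$ is $\nabla g_0(x)$. Replace $g_0(y)$ by its lift with error $2^{-p-1}$. All auxiliary variables are tame functions of $\bar x$, which proves the lemma. $\square$

## B. Proof of Lemma 2

Max-networks can take maxima, minima, negatives, absolute values and averages, and can add constants. In particular, they compute $\bar x$, so we may assume $x\in\mathcal B$. A network can also be multiplied by a polynomially bounded positive number, by scaling all its constants and all its coefficients on $x$. We use this operation at most once on each subnetwork.

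**Approximation within a factor.** Let $v$ be tame and 1-Lipschitz in the sup norm, and let $\eta_1=2^{-p_1}$ with $p_1$ polynomial. We construct a network $h$ such that

$$
0\le h\le v_+,\qquad 12A\,h(x)\ge v(x)\ \text{ whenever }v(x)\ge\eta_1. \tag{11}
$$

Let $r$ range over the powers of two between $\eta_1/8$ and an upper bound on $|v|$. There are polynomially many such values. For each $r$ and $a$, consider the scaled grid $r\cdot(\text{grid }a)$.

In each coordinate, apply the folding (6) to $x_i-ra/A$, with the constants multiplied by $r$. Away from the walls, the signs of the resulting signals determine the cell containing $x$. Each signal has magnitude at least the distance from $x$ to the walls.

Construct a Boolean circuit that reads these signs, picks a rational point $c\in\mathcal B$ of the closed cell, and tests whether $v(c)\ge2r$. Replace AND, OR and NOT by min, max and negation, and feed in the real signals. Call the output $o_{r,a}$.

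By induction over the gates, $o_{r,a}$ is positive exactly when the circuit accepts. Its magnitude is at least the distance from $x$ to the walls. Put

$$h=\max\Bigl\{0,\ \max_{r,a}\min(o_{r,a},r)\Bigr\}.$$

Acceptance implies $v(x)\ge r$, so $h\le v_+$. If $v(x)\ge\eta_1$, choose $r$ with $3r\le v(x)<6r$, and choose $a$ by (8). That circuit accepts, and

$$h\ge r/(2A)\ge v(x)/(12A).$$

This proves (11) away from the walls. To extend it to the walls, use continuity. The lower bound holds there as well, because the grid chosen by (8) has no wall through $x$.

**Approximation to high accuracy.** Let $K$ be a sup-norm Lipschitz constant of $u$, taken to be a power of two. Let $\eta=2^{-p}$, and choose $H$ with $|u|\le2^H\eta$. Define

$$u_H=u,\qquad u_{i-1}=|u_i|-2^{i-1}\eta .$$

Every $u_i$ is tame and $K$-Lipschitz, and $|u_0|\le\eta$.

Apply (11) to $\pm u_i/K$ with $\eta_1=\eta/K$, obtaining $h_i^\pm$. Let $h_i$ be the average of $24AKh_i^+$ and $-24AKh_i^-$. Then:

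- $h_i\ge0$ when $u_i\ge0$, and $h_i\le0$ when $u_i\le0$;
- $|h_i|\ge|u_i|$ whenever $|u_i|\ge\eta$.

Starting from $\hat u_0=0$, compute

$$m_i=(\hat u_{i-1}+2^{i-1}\eta)_+,\qquad \hat u_i=\max\{-m_i,\min(m_i,h_i)\}.$$

We show by induction that $|\hat u_i-u_i|\le\eta$. The induction hypothesis gives $\bigl|m_i-|u_i|\bigr|\le\eta$.

If $u_i\ge0$, then $\hat u_i=\min(m_i,h_i)\in[0,u_i+\eta]$. This value is at least $u_i-\eta$, both when $u_i\ge\eta$ and when $u_i<\eta$. The case $u_i\le0$ is symmetric. Thus $\hat u_H$ is the required output. $\square$

## C. Proof of Lemma 3

We use the implicit Lagrangian

$$\varphi(s,t)=st+\tfrac14\bigl[(s-2t)_+^2+(t-2s)_+^2-s^2-t^2\bigr].$$

It is symmetric. For $s\le t$, it has the following form.

| Region | $\varphi$ | $(\varphi_s,\varphi_t)$ |
|---|---|---|
| $0\le s\le t\le2s$ | $st-\frac14(s^2+t^2)$ | $(t-\frac s2,\ s-\frac t2)$ |
| $s\le t\le\frac s2\le0$ | $s^2+t^2-st$ | $(2s-t,\ 2t-s)$ |
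| otherwise | $\frac34s^2$ | $(\frac32s,\ 0)$ |

In every case,

$$\varphi\ge\tfrac12\min(s,t)^2,\qquad \varphi_s\varphi_t\ge0,\qquad |\varphi_s+\varphi_t|\ge|\min(s,t)| .$$

Also, $\varphi=0$ when $\min(s,t)=0$.

Define

$$\Pi=\sum_i\varphi(z_i-\alpha_i,\ z_i-\alpha_i'),\qquad e_i=z_i-\max(\alpha_i,\alpha_i').$$

Then $\Pi(x,\zeta(x))=0$. Each gate is non-expansive in the sup norm of $z$, so induction gives

$$|z_i-\zeta_i(x)|\le\sum_{l\le i}|e_l| .$$

Hence $\|z-\zeta(x)\|\le\sqrt m\,\|e\|_1\le m\|e\|$. Since $\Pi\ge\|e\|^2/2$, the first inequality follows.

Let $\xi_i$ be $\varphi_s+\varphi_t$ evaluated at gate $i$. The two partial derivatives have the same sign, so

$$\nabla_z\Pi=(I-J)^\top\xi,$$

where row $i$ of $J$ is a convex combination of $\nabla_z\alpha_i$ and $\nabla_z\alpha_i'$. The matrix $J$ is strictly lower triangular, and its rows have $\ell_1$ norm at most one. Expanding $(I-J)^{-1}=\sum_{l<m}J^l$ gives

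$$\|e\|_1\le\|\xi\|_1\le m\|\nabla_z\Pi\|_1\le m^{3/2}\|\nabla_z\Pi\| .$$

Therefore $\|z-\zeta(x)\|\le m^2\|\nabla_z\Pi\|$. $\square$

## D. Proof of Lemma 4

Every positive rational is a sum of polynomially many rational squares: write $u/v=uv/v^2$ and expand $uv$ in binary. Also, $-t_+^2=(-t)_+^2-t^2$. We may therefore write

$$F(y)=Q(y)+\tfrac12\sum_l\chi_l(y)_+^2,\qquad \chi_l(y)=a_l^\top y+b_l,$$

where $Q$ is quadratic, $\|\nabla^2Q\|\le M$ and $\sum_l\|a_l\|^2\le M$.

Normalize the penalty so that $\nu=1$. Multiplying the final objective, gap and tolerance by $\nu$ undoes this without changing $N'$.

**A hinge from the penalty.** With $t_0$ as in Assumption 2, define

$$\omega(s)=\rho(|t_0+s|)-\rho(t_0)-\lambda s+\tfrac12s^2 .$$

This function is convex and has minimum $\omega(0)=0$. For $s>0$, we have $0\le\omega'(s)\le Cs^2$. For $s<0$, every subgradient is at most $s$. If $t_0=0$, then $\partial\omega(0)=[-2\lambda,0]$. If $t_0>0$, then $\omega(s)=s^2/2$ on $[-t_0,0]$.

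Put $\beta=1/(6M^2)$. Let $\beta'=\beta$ if $t_0=0$, and $\beta'=\beta/(1+\beta)$ otherwise. Define

$$h(t)=\min_s\ \tfrac\beta2(t+s)^2+\omega(s).$$

The minimizer $s^*$ lies between $0$ and $-t$, and $h'(t)=\beta(t+s^*)\in-\partial\omega(s^*)$. The listed properties of $\omega$ give

$$
|h'(t)|\le\beta|t|,\qquad t\,h'(t)\ge\tfrac{\beta}{1+\beta}t_+^2\qquad\text{for all }t. \tag{12}
$$

For $|t|$ below a constant depending only on $\rho$, they also give

$$
|h'(t)-\beta't_+|\le Ct^2 . \tag{13}
$$

For small positive $t$, the minimizer is exactly $s^*=-(1-\beta'/\beta)t$.

**The LS instance.** We choose a large radius $r$ and then a small scale $\delta$, both of polynomial bit length. Write $x=\delta(y+r\mathbf 1)$ and set

$$
\phi(x,s)=\beta'\delta^2Q(y)+\tfrac\beta2\sum_l\bigl(\delta\chi_l(y)+s_l\bigr)^2+\sum_i\omega(x_i)+\sum_l\omega(s_l).
$$

In the variables $t_0+x_i$ and $t_0+s_l$, this is the separable penalty plus a quadratic. The Hessian of that quadratic differs from $I$ by at most $3\beta M\le\frac12$ in norm.

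An $LDL^\top$ factorization and the sum-of-squares observation write the quadratic, up to an additive constant, as a sum of squares of rational affine functions. Add zero rows until $n$ is a perfect square, and multiply every row by $\sqrt n$. This gives the form (2) and statement 3 of Theorem 1.

Let

$$
\Phi(y)=\frac{\min_s\phi}{\beta'\delta^2}=Q(y)+\frac{\sum_lh(\delta\chi_l(y))+\sum_i\omega(x_i)}{\beta'\delta^2}.
$$

**There are no distant stationary points.** Let $v\in\partial\Phi(y)$. The term $\omega(x_i)$ contributes non-negatively to $\langle v,y\rangle$ unless $-r<y_i<0$. In that range it contributes at least $-C\delta r^3/\beta'$. For sufficiently small $\delta$, these contributions sum to at least $-1$.

By (12),

$$
\begin{aligned}
\langle v,y\rangle
&\ge y^\top\nabla^2Q\,y+(1-\beta)\sum_l(a_l^\top y)_+^2-\Gamma(1+\|y\|)\\
&\ge2F_\infty(y)-\beta M\|y\|^2-\Gamma(1+\|y\|)\\
&\ge\|y\|^2/M-\Gamma(1+\|y\|).
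\end{aligned}
\tag{14}
$$

The number $\Gamma$ has polynomial bit length. It is computed from the coefficients of $F$ and does not depend on $r$ or $\delta$.

Choose $r>\|y_0\|$ so that the last expression exceeds $\epsilon_1\|y\|$ whenever $\|y\|\ge r$. Every $\epsilon_1$-stationary point of $\Phi$ then lies in the open ball of radius $r$. This includes a global minimizer, which exists because $\phi$ is coercive.

**Inside the ball.** Here $0<x_i<2\delta r$. By (13) and the bound on $\omega'$,

$$|\Phi-F|\le\Gamma'\delta,\qquad \|\nabla\Phi-\nabla F\|\le\Gamma'\delta,$$

where $\Gamma'$ has polynomial bit length and does not depend on $\delta$.

Start at $y_0$. Set $s_l=-\delta\chi_l(y_0)$ if $\chi_l(y_0)\le0$, and $s_l=-(1-\beta'/\beta)\delta\chi_l(y_0)$ otherwise. After enlarging $\Gamma'$, the starting value is at most $\beta'\delta^2(F(y_0)+\Gamma'\delta)$.

Choose $\delta$ so that also $\Gamma'\delta\le\min(\epsilon_1/4,\epsilon_1^2)$. A valid gap bound and our tolerance are

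$$\Delta'=\beta'\delta^2(\Delta_1+2\epsilon_1^2),\qquad \epsilon'=\frac{\beta'\delta\epsilon_1}{8M}.$$

Then

$$N'=1+\frac{64M^2}{\beta'}\Bigl(2+\frac{\Delta_1}{\epsilon_1^2}\Bigr),$$

as required.

**Decoding.** Let $(x,s)$ be a solution. By (3), there is a point $(\hat x,\hat s)$ within distance $\epsilon'/2$ at which $\phi$ has a subgradient of norm at most $\epsilon'$. Let $y$ and $\hat y$ correspond to $x$ and $\hat x$.

Since $\phi$ is $\beta$-strongly convex in $s$, we have $\beta\|\hat s-s^*(\hat x)\|\le\epsilon'$. Replacing $\hat s$ by $s^*(\hat x)$ changes the $x$-part of the subgradient by at most $\sqrt M\epsilon'$. Hence

$$\mathrm{dist}(0,\partial\Phi(\hat y))\le\frac{(1+\sqrt M)\epsilon'}{\beta'\delta}\le\frac{\epsilon_1}4 .$$

So $\|\hat y\|<r$ and $\|\nabla F(\hat y)\|\le\epsilon_1/2$. Finally, $\|y-\hat y\|\le\epsilon'/(2\delta)\le\epsilon_1/(16M)$, which gives $\|\nabla F(y)\|\le\epsilon_1$.

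**The QP instance.** Minimize

$$Q(y)+\tfrac12\sum_l(\chi_l(y)+s_l)^2\qquad\text{over }\|y\|_\infty\le r,\quad 0\le s_l\le r',$$

where $r'>0$ bounds every $|\chi_l|$ on the box. The partial minimum over $s$ is exactly $F$, and the Hessian has norm at most $2M+1$. Take $\mu=2M+1$, $\Delta'=\Delta_1$ and $\epsilon'=\epsilon_1/(8M)$. Start at $y_0$ with the minimizing $s$.

As above, a solution lies within $\epsilon'/2$ of a point whose $y$-part satisfies

$$\|\nabla F(\hat y)+\xi\|\le\epsilon_1/4$$

for some normal vector $\xi$ of the box. We have $\langle\xi,\hat y\rangle\ge0$, and (14) also holds with $v=\nabla F(y)$. Thus $\|\hat y\|<r$ and $\xi=0$. Smoothness again gives $\|\nabla F(y)\|\le\epsilon_1$. $\square$
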